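\documentclass[a4paper,USenglish]{lipics-v2021}
\hideLIPIcs
\nolinenumbers
\usepackage{amsmath,amssymb}
\numberwithin{equation}{section}
\newcommand{\tp}{\mathrm{top}}

\title{The exact Smith and majority thresholds of the 3-wise Kemeny voting scheme}
\author{Claude}{}{}{}{}
\date{Autonomous unpublished manuscript}
\titlerunning{Exact thresholds of the 3-wise Kemeny scheme}
\authorrunning{Claude}
\Copyright{Claude}
\ccsdesc[500]{Mathematics of computing~Discrete mathematics}
\keywords{Setwise Kemeny rule, Smith criterion, Extended Condorcet criterion, majority rule}

\begin{document}
\maketitle

\begin{abstract}
For the $3$-wise Kemeny rule, Phung and Hamel obtained a $3/4$-Smith criterion, a $3/4$-Extended Condorcet criterion and a $5/6$-majority rule, each under a hypothesis on the sizes of certain sets of candidates. We show that all three statements are false without these hypotheses, and we find the exact constants which replace $3/4$ and $5/6$ for arbitrary elections. Both are irrational. The Smith, Extended Condorcet, Condorcet loser and mutual majority criteria hold with threshold $\alpha$ if and only if $\alpha\geq(3+\sqrt3)/6\approx0.7887$. The $s$-majority rule holds if and only if $s\geq(9+\sqrt3)/12\approx0.8943$. In particular, with enough candidates, one who is last in $78\%$ of the votes can be the unique winner. We also determine the order of magnitude of the gain that a size hypothesis can bring: when the dominated set contains $q$ of the $n$ candidates, the Smith threshold is $(3+\sqrt3)/6-\Theta(q/n)$. Finally, we answer a question of Phung and Hamel by showing that the threshold for a Condorcet winner is $2/3$.
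\end{abstract}

\section{Introduction}

An election consists of a set $C$ of $n$ candidates and a non-empty finite multiset $V$ of votes, each of which is a ranking, that is, a strict total order of $C$. We write $x>y$ when $x$ precedes $y$ in a ranking, and $x\geq_\alpha y$ when this happens in at least $\alpha|V|$ votes. The first candidate of a ranking is its winner. The Kemeny rule \cite{kemeny} returns the rankings with the fewest pairwise disagreements with the votes. Its setwise versions, due to Gilbert, Portoleau and Spanjaard \cite{setwise}, also count disagreements about the best candidate of larger subsets. They belong to the families of rules studied by Baldiga and Green \cite{BG} and by Aveni, Crippa and Principi \cite{ACP}.

Since optimal rankings are NP-hard to compute \cite{setwise}, it is useful to know when large pairwise majorities force them to split into blocks. Two such results are standard for the classical rule: the Extended Condorcet criterion of Truchon \cite{truchon}, which strengthens the Smith criterion \cite{smith}, and the $3/4$-majority rule of Betzler, Bredereck and Niedermeier \cite{BBN}. Phung and Hamel \cite{PH} gave conditional versions of both for the $3$-wise rule. Our goal is to determine how far their results can be improved.

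\subsection{The $3$-wise Kemeny rule and its majority criteria}

Let $\tp_S(\pi)$ be the first member of $S\subset C$ in a ranking $\pi$. The distance $d^3_{KT}(\pi,v)$ is the number of sets $S$ of two or three candidates such that $\tp_S(\pi)\neq\tp_S(v)$. A \emph{median} always means a ranking which minimizes $d^3_{KT}(\pi,V)=\sum_{v\in V}d^3_{KT}(\pi,v)$.

Let $C=I\cup J$ be a partition into non-empty sets. We write $I\geq_\alpha J$ if $x\geq_\alpha y$ for all $x\in I$ and $y\in J$. We consider the following properties.
\begin{itemize}
\item \emph{$\alpha$-Extended Condorcet criterion:} if $I\geq_\alpha J$, then every median ranks all of $I$ before all of $J$.
\item \emph{$\alpha$-Smith criterion:} if $I\geq_\alpha J$, then the winner of every median lies in $I$. The case $|J|=1$ is the \emph{$\alpha$-Condorcet loser criterion}, and the case $|I|=1$ is the \emph{$\alpha$-Condorcet criterion}.
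\item \emph{$\alpha$-mutual majority criterion:} if at least $\alpha|V|$ votes rank all of $I$ before all of $J$, then the winner of every median lies in $I$.
\end{itemize}
For $s>1/2$, a candidate $x$ is \emph{non-dirty} if every other candidate $y$ satisfies $x\geq_s y$ or $y\geq_s x$. The \emph{$s$-majority rule} asserts that every median orders each pair containing a non-dirty candidate as the majority does.

The classical Kemeny rule satisfies the listed criteria for every $\alpha>1/2$. For a number of other voting rules, the optimal mutual majority quotas were computed by Kondratev and Nesterov \cite{KN}.

\subsection{The thresholds $3/4$ and $5/6$ revisited}

The $3/4$-Smith and $3/4$-Extended Condorcet criteria are proved in \cite[Theorems 15 and 16]{PH} under the hypothesis $|I|\leq(|J|+4)/2$. The $5/6$-majority rule of \cite[Theorem 29]{PH} concerns a median in which the set $I$ of candidates who beat a non-dirty candidate $x$ is already known to precede $x$. It further requires that at least $|I|(|I|-4)/3$ candidates follow $x$. On the negative side, a candidate who is last in $6$ votes out of $11$ can win \cite[Lemma 12]{PH}, and the $\alpha$-Condorcet criterion fails for $\alpha<2/3$ \cite[Theorem 25]{PH}. Moreover, the $3/4$-majority rule fails from six candidates on \cite[Theorem 5]{PH2}.

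These results leave open the possibility that $3/4$ and $5/6$ suffice for all elections. We show that they do not, and that the correct constants are
\[
\alpha_*=\frac{3+\sqrt3}{6}=0.78867\ldots
\qquad\text{and}\qquad
s_*=\frac{1+\alpha_*}{2}=\frac{9+\sqrt3}{12}=0.89433\ldots
\]
In our examples, a united minority faces a majority which agrees that a candidate $y$ is the worst, but is divided about the others. The minority imposes its own order on the other candidates. This order agrees so rarely with the majority that it becomes optimal to put $y$ first.

For the matching upper bound, we compare a median with a weighted combination of other rankings. Combinations of two insertion moves are used in this way in the Major Order Theorems of \cite{PH2,PH3}. Here we combine reversals of whole blocks with a continuous family of shuffles, and the constant $\alpha_*$ comes from a quadratic inequality valid for every single vote (Lemma~\ref{l:key}).

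\subsection{Summary}

Table~\ref{table:summary} compares our results with the earlier bounds. The main ones are Theorems~\ref{t:upper}, \ref{t:lower} and \ref{t:majority}. The last row answers \cite[Question 1]{PH} and needs only a short argument.

\begin{table}[ht]
\centering
\caption{Thresholds of the $3$-wise Kemeny rule}
\label{table:summary}
\begin{tabularx}{\textwidth}{|>{\centering\arraybackslash}X|>{\centering\arraybackslash}X|>{\centering\arraybackslash}X|}
\hline
\textbf{Criterion} & \textbf{Known from \cite{PH,PH2}} & \textbf{Optimal threshold}\\ \hline
Smith, Extended Condorcet & Fail below $2/3$ & $\alpha_*$, Corollary~\ref{c:exact}\\ \hline
Condorcet loser, mutual majority & Fail at $6/11$ & $\alpha_*$, Corollary~\ref{c:exact}\\ \hline
Smith, Extended Condorcet, with $|I|$ and $|J|$ prescribed & Hold at $3/4$ if $|I|\leq(|J|+4)/2$ & $\alpha_*-\Theta(|J|/n)$, Corollary~\ref{c:sizes}\\ \hline
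$s$-majority rule & Fails at $3/4$; conditional version at $5/6$ & $s_*$, Theorem~\ref{t:majority}\\ \hline
Condorcet & Threshold in $[2/3,3/4]$ & $2/3$, Theorem~\ref{t:condorcet}\\ \hline
\end{tabularx}
\end{table}

\section{Preliminaries}

Let $P(x>y)$ be the proportion of votes in which $x>y$. For $x\in S\subset C$, let $P_S(x)$ be the proportion of votes $v$ with $\tp_S(v)=x$. The \emph{score} of a ranking $\pi$ is
\[
F(\pi)=\sum_{|S|\in\{2,3\}}P_S(\tp_S(\pi))=\binom n2+\binom n3-\frac{d^3_{KT}(\pi,V)}{|V|}.
\]
Thus the medians are the rankings of maximum score. For $S=\{x,y,z\}$, the union bound gives the following estimate (cf.\ \cite[Lemma 2]{PH}):
\begin{equation}\label{e:union}
P(x>y)-P(z>x)\leq P_S(x)\leq P(x>y).
\end{equation}

Throughout the paper, we set
\[
r=2-\sqrt3=0.2679\ldots,\qquad w=\sqrt3-1=0.7320\ldots
\]
These numbers satisfy
\begin{equation}\label{e:constants}
\begin{gathered}
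r+w=1,\qquad w^2=2r,\qquad w-r=r(1+w),\\
(1+r)(1+w)=3w,\qquad \alpha_*=\frac1{1+r}.
\end{gathered}
\end{equation}

\section{An optimal Extended Condorcet criterion for the $3$-wise Kemeny rule}

The following criterion places no restriction on the sizes of the two blocks.

\begin{theorem}\label{t:upper}
Let $C=I\cup J$ be a partition of the $n$ candidates of an election into non-empty sets. Suppose that $I\geq_\alpha J$, where
\[
\alpha\geq\alpha_*-\frac{|J|}{200\,n}.
\]
Then every median ranks all of $I$ before all of $J$.
\end{theorem}

For instance, a majority of $79\%$ in each duel between $I$ and $J$ always suffices. We have not optimized the constant $200$. The proof needs two lemmas.

\subsection{An inequality for reversals}

Let $y,a_0,\dots,a_{m-1}$ be distinct candidates, where $m\geq1$. For a set $S$ of two or three of the $a_i$, let $a_S^-$ and $a_S^+$ be its members of smallest and largest index. Summing over all such sets, we define
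\[
R=\sum_S\bigl(P_S(a_S^-)-P_S(a_S^+)\bigr).
\]
This is the gain on these sets when the order $a_{m-1}>\dots>a_0$ is reversed. For $0\leq i<m$, we also define
\begin{equation}\label{e:g}
g_i=\sum_S\bigl(P_S(a_i)-P_S(y)\bigr),\qquad \gamma_i=2wm+ri=w(2m-i)+i,
\end{equation}
where $S$ now runs over $\{y,a_i\}$ and the sets $\{y,a_i,a_j\}$ with $j<i$. Thus $g_i$ is the gain on these sets when $y$, moving down the list $a_{m-1}>\dots>a_0$, passes $a_i$.

\begin{lemma}\label{l:key}
Let $\alpha=\alpha_*-\theta$ with $0\leq\theta\leq\alpha_*$. If $a_i\geq_\alpha y$ for all $i$, then
\[
2R+\sum_{i=0}^{m-1}\gamma_ig_i\geq\frac{m^2}{5}-5\theta m^3.
\]
\end{lemma}

\begin{proof}
The numbers $R$ and $g_i$ are the averages over $v\in V$ of their values $R(v)$ and $g_i(v)$ for the single vote $v$. Fix $v$. For $j<i$, let $\chi_{ji}=1$ if $a_j>a_i$ in $v$, and $\chi_{ji}=0$ otherwise. Put
\[
X=\{i: a_i>y\text{ in }v\},\qquad W_j=\sum_{i>j}\chi_{ji},\qquad L_i=\sum_{j<i}(1-\chi_{ji}).
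\]
Exactly $W_j+\binom{W_j}2$ sets $S$ satisfy $\tp_S(v)=a_S^-=a_j$, and exactly $L_i+\binom{L_i}2$ satisfy $\tp_S(v)=a_S^+=a_i$. Hence
\begin{equation}\label{e:R}
2R(v)\geq\sum_jW_j^2-\sum_iL_i(L_i+1).
\end{equation}
Moreover,
\begin{equation}\label{e:gv}
g_i(v)=L_i+1\quad\text{if }i\in X,\qquad\quad g_i(v)\geq-(i+1)\quad\text{if }i\notin X.
\end{equation}

\textbf{Step 1: a linear bound for the squares.} Let $k_j=m-1-j$. We claim that
\begin{equation}\label{e:tangent}
W_j^2\geq wk_j\sum_{i>j,\ i\in X}(2\chi_{ji}-w).
\end{equation}
If $j\notin X$, then $a_i>y>a_j$ in $v$ for every $i\in X$, so the right-hand side is at most $0$. Suppose that $j\in X$. The inequality $(W_j-wk_j)^2\geq0$ reads
\[
W_j^2\geq wk_j\sum_{i>j}(2\chi_{ji}-w).
\]
For $i\notin X$ we have $a_j>y>a_i$ in $v$, so the corresponding term is $2-w>0$ and can be dropped. This proves the claim.

We now sum \eqref{e:tangent} over $j$ and group the terms according to $i$. For $j<i$, the numbers $k_j$ are $m-i,\dots,m-1$, and exactly $i-L_i$ of these indices $j$ have $\chi_{ji}=1$. Comparing with the $i-L_i$ smallest of these numbers, we get
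\[
2\sum_{j<i}k_j\chi_{ji}\geq(i-L_i)(2m-i-L_i-1).
\]
Put $T_i=(i+1)(2m-i)$. Then $2\sum_{j<i}k_j=i(2m-i-1)\leq T_i$. Since $w^2=2r$, it follows that
\begin{equation}\label{e:squares}
\sum_jW_j^2\geq\sum_{i\in X}\bigl(w(i-L_i)(2m-i-L_i-1)-rT_i\bigr).
\end{equation}

\textbf{Step 2: concavity.} Define
\[
\varphi_i(L)=w(i-L)(2m-i-L-1)+(L+1)(\gamma_i-L).
\]
By \eqref{e:R}, \eqref{e:gv}, \eqref{e:squares} and $0\leq L_i\leq i$, we have
\[
2R(v)+\sum_i\gamma_ig_i(v)\geq\sum_{i\in X}\bigl(\varphi_i(L_i)-rT_i\bigr)-\sum_{i\notin X}(i+1)(\gamma_i+i).
\]
The quadratic polynomial $\varphi_i$ has leading coefficient $w-1<0$. Its values at the ends of $[0,i]$ are $\varphi_i(0)=wT_i+ri$ and $\varphi_i(i)=wT_i$. Therefore $\varphi_i(L_i)\geq wT_i$, and
\begin{equation}\label{e:onevote}
2R(v)+\sum_i\gamma_ig_i(v)\geq\sum_{i\in X}(w-r)T_i-\sum_{i\notin X}\bigl(wT_i+2i(i+1)\bigr).
\end{equation}

\textbf{Step 3: averaging.} We have
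\[
T:=\sum_{i=0}^{m-1}T_i=\frac{m(m+1)(2m+1)}3,\qquad\sum_{i=0}^{m-1}2i(i+1)=T-m(m+1).
\]
Each index belongs to $X$ for at least $\alpha|V|$ votes. Averaging \eqref{e:onevote} and using \eqref{e:constants}, we obtain
\begin{align*}
2R+\sum_i\gamma_ig_i
&\geq\alpha(w-r)T-(1-\alpha)\bigl((1+w)T-m(m+1)\bigr)\\
&=(1+w)\bigl(\alpha(1+r)-1\bigr)T+(1-\alpha)m(m+1)\\
&=-3w\theta T+(1-\alpha)m(m+1).
\end{align*}
The lemma follows since $1-\alpha>1/5$ and $3wT\leq6wm^3\leq5m^3$.
\end{proof}

\subsection{Application to medians}

Let $p=|I|$, $q=|J|$ and $\theta=q/(200n)$. It suffices to prove Theorem~\ref{t:upper} for $\alpha=\alpha_*-\theta$. We assume this, and note that $\varepsilon=1-\alpha<0.22$.

Fix a median $\pi$, and label $I$ so that $a_{p-1}>\dots>a_0$ in $\pi$. For $y\in J$, let $Z_y$ be the set of members of $J$ which follow $y$ in $\pi$. Let $m_y$ be the number of members of $I$ which follow $y$, so that these are the $a_i$ with $i<m_y$. For such an index $i$, we put
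\[
G_{y,i}=\sum_S\bigl(P_S(a_i)-P_S(y)\bigr),
\]
where $S$ runs over $\{y,a_i\}$, the sets $\{y,a_i,a_j\}$ with $j<i$, and the sets $\{y,a_i,z\}$ with $z\in Z_y$. These are exactly the sets of two or three candidates in which, according to $\pi$, the first member of $I$ is $a_i$ and the first member of $J$ is $y$.

\begin{lemma}\label{l:one}
For every $y\in J$ with $m_y\geq1$, we have
\[
\sum_{i<m_y}\Bigl(2w+\frac{ri}{m_y}\Bigr)G_{y,i}\geq m_y\Bigl(\frac{|Z_y|+1}{20}-5\theta m_y\Bigr).
\]
\end{lemma}

\begin{proof}
Write $m=m_y$ and $Z=Z_y$. Let $R$, $g_i$, $\gamma_i$ be the quantities attached above to $y,a_0,\dots,a_{m-1}$, and let $H=\sum_i\gamma_ig_i$. By \eqref{e:union}, each set $\{y,a_i,z\}$ contributes at least $1-3\varepsilon\geq0.34$ to $G_{y,i}$. As $\sum_i\gamma_i\geq2wm^2$ and $0.68w>0.49$, we get
\[
\sum_i\gamma_iG_{y,i}\geq H+0.49|Z|m^2.
\]
After division by $m$, the lemma will therefore follow from
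\begin{equation}\label{e:H}
H\geq\frac{m^2}5-5\theta m^3-0.44|Z|m^2.
\end{equation}
We distinguish two cases according to the value of $N=\sum_{j<i<m}P(a_i>a_j)$.

\textbf{Case 1:} $N\geq\frac12\binom m2$. By \eqref{e:union},
\[
g_i\geq1-2\varepsilon+\sum_{j<i}\bigl(P(a_i>a_j)-2\varepsilon\bigr).
\]
Moreover, $\gamma_i\geq2wm$ and
\[
\sum_ii\gamma_i=\binom m2\Bigl(2wm+\frac{r(2m-1)}3\Bigr)\leq1.65\,m\binom m2.
\]
Since $3.3\varepsilon<0.726<w$, we conclude that
\[
H\geq2w(1-2\varepsilon)m^2+(w-3.3\varepsilon)\,m\binom m2\geq\frac{m^2}5.
\]

\textbf{Case 2:} $N<\frac12\binom m2$. Let $\rho$ be the ranking which coincides with $\pi$ up to and including $y$, continues with $a_0>\dots>a_{m-1}$, and ends with $Z$ in the order of $\pi$. Only the following sets $S$ can contribute to $F(\rho)-F(\pi)$.
\begin{itemize}
\item The subsets of $\{a_0,\dots,a_{m-1}\}$ contribute $R$ in total.
\item If $S$ consists of some $a_i$ with $i<m$ and one or two members of $Z$, then $\tp_S(\rho)=a_i$ and $P_S(a_i)\geq1-2\varepsilon>1/2$. The contribution is non-negative.
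\item If $S=\{a_i,a_j,z\}$ with $j<i<m$ and $z\in Z$, then $\tp_S(\rho)=a_j\neq\tp_S(\pi)$. By \eqref{e:union}, the contribution is at least $2P_S(a_j)-1\geq1-2\varepsilon-2P(a_i>a_j)$.
\end{itemize}
As $\pi$ is a median,
\[
0\geq F(\rho)-F(\pi)\geq R+|Z|\Bigl((1-2\varepsilon)\binom m2-2N\Bigr)\geq R-\varepsilon|Z|m^2.
\]
Hence $2R\leq0.44|Z|m^2$, and Lemma~\ref{l:key} gives \eqref{e:H}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:upper}]
For $t\in[0,1]$, let $\pi_t$ be the ranking which orders each of $I$ and $J$ as $\pi$ does, and in which every $y\in J$ is followed by exactly $\lceil tm_y\rceil$ members of $I$. It exists because $m_y$ is non-increasing along $\pi$. The pairs on which $\pi_t$ and $\pi$ disagree are the pairs $\{y,a_i\}$ with $tm_y\leq i<m_y$. Consequently,
\[
D(t):=F(\pi_t)-F(\pi)=\sum_{y\in J}\ \sum_{tm_y\leq i<m_y}G_{y,i},
\]
and $D(t)\leq0$ since $\pi$ is a median. Lemma~\ref{l:one} and $m_y\leq n$ now give
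\[
0\geq2wD(0)+r\int_0^1D(t)\,dt
=\sum_{y\in J}\sum_{i<m_y}\Bigl(2w+\frac{ri}{m_y}\Bigr)G_{y,i}
\geq\sum_{y\in J}m_y\Bigl(\frac{|Z_y|+1}{20}-\frac q{40}\Bigr).
\]
Along $\pi$, the numbers $|Z_y|+1$ are $q,q-1,\dots,1$ and the numbers $m_y$ are non-increasing. By Chebyshev's sum inequality,
\[
\sum_{y\in J}m_y(|Z_y|+1)\geq\frac{q+1}2\sum_{y\in J}m_y.
\]
We obtain $0\geq\frac1{40}\sum_ym_y$. Thus $m_y=0$ for all $y\in J$, as required.
\end{proof}

\section{Optimality: a candidate rejected by $78\%$ of the voters can win}

Below $\alpha_*$, even the mutual majority criterion fails, as soon as the ratio $|I|/|J|$ exceeds a constant depending on $\alpha$.

\begin{theorem}\label{t:lower}
Let $0<\alpha<\alpha_*$, and let $p,q\geq1$ be integers such that
\[
p\geq1+\frac{4q}{\alpha_*-\alpha}.
\]
There is an election with a partition $C=I\cup J$, where $|I|=p$ and $|J|=q$, such that:
\begin{romanenumerate}
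\item more than $\alpha|V|$ votes rank all of $I$ before all of $J$;
\item the median is unique and its winner belongs to $J$.
\end{romanenumerate}
\end{theorem}

In particular, the $3/4$-Smith criterion has counterexamples for all sizes with $|I|\geq104|J|+1$. The hypothesis $|I|\leq(|J|+4)/2$ of \cite{PH} can thus be relaxed by at most a constant factor. When $q=1$, the following values of $p$ suffice.
\begin{center}
\begin{tabular}{|c|c|c|c|c|}
\hline
$\alpha$ & 0.7 & 0.75 & 0.77 & 0.78\\ \hline
$p$ & 47 & 105 & 216 & 463\\ \hline
\end{tabular}
\end{center}

\subsection{The construction}\label{s:construction}

We first allow votes to carry positive real weights. Fix integers $p\geq2$ and $q\geq1$, and a real number $\eta>0$. Put $b=r+\eta$ and, for $1\leq i<p$,
\[
e_i=\frac{2q}{i-1+6q},\qquad u_i=r+e_i.
\]
Then
\begin{equation}\label{e:ei}
0<e_i\leq\tfrac13<1-2r,\qquad ie_i\leq2q,\qquad\max(u_i,1-u_i)\leq w.
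\end{equation}

We build a random ranking $\sigma$ of $I=\{a_0,\dots,a_{p-1}\}$, starting from $a_0$ alone. For $i=1,\dots,p-1$ in turn, and independently, we put $a_i$ at the top of the current list with probability $u_i$ and at the bottom otherwise. (With a constant probability, this is a special case of the oriented paintbox construction of Gnedin and Olshanski \cite{GO}.) Our weighted profile on $I\cup\{y\}$ is
\begin{equation}\label{e:profile}
\begin{aligned}
&\sigma>y &&\text{(total weight $1$, distributed as $\sigma$)},\\
&\pi^*\colon y>a_{p-1}>\dots>a_0\qquad &&\text{(weight $b$)}.
\end{aligned}
\end{equation}

The choice of parameters can be explained informally. Suppose that all the $u_i$ equal $u$. The sets $\{y,a_i,a_j\}$ with $i>j$ favor $y$ over $a_i$ when $b>u$. The triples in $I$ favor $\pi^*$ over its reverse when $b+u>(1-u)^2$. Both conditions become equalities at $b=u=r$. The corrections $e_i$ compensate for the pairs and for the inversions inside triples containing $y$.

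Let $Q_S(c)$ be the total weight of the votes in which $c$ is the first member of $S$. For a ranking $\rho$ of $I\cup\{y\}$, we define its loss on $S$ and its total loss by
\[
\ell_S=Q_S(\tp_S(\pi^*))-Q_S(\tp_S(\rho)),\qquad
\Lambda(\rho)=q\sum_{|S|=2}\ell_S+\sum_{|S|=3}\ell_S.
\]
Let $U$ be the set of candidates who precede $y$ in $\rho$. Let $d_i$ be the number of indices $j<i$ with $a_j>a_i$ in $\rho$, and let $d=\sum_id_i$. Then $\rho=\pi^*$ if and only if $d=|U|=0$.

\begin{lemma}\label{l:loss}
Every ranking $\rho$ of $I\cup\{y\}$ satisfies
\[
\Lambda(\rho)\geq q(5r-1)\,d+\Bigl(\frac{\eta(p-1)}2-3q\Bigr)|U|.
\]
\end{lemma}

\begin{proof}
There are four kinds of sets $S$. Sums over $i$ range over $1\leq i<p$.

\textbf{Case 1:} $S=\{a_i,a_j,a_l\}$ with $i>j>l$. The weights $Q_S$ of the three candidates are, in this order,
\[
b+u_i,\qquad(1-u_i)u_j,\qquad(1-u_i)(1-u_j).
\]
If $\tp_S(\rho)=a_i$, then $\ell_S=0$. Otherwise, by \eqref{e:ei} and $w^2=2r$,
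\[
\ell_S\geq r+u_i-w(1-u_i)=2r+e_i-w(w-e_i)\geq e_i.
\]
For a given $i$, the latter occurs for $\binom i2-\binom{i-d_i}2\geq d_i(i-1)/2$ sets. This case contributes at least $\sum_id_i(i-1)e_i/2$ to $\Lambda(\rho)$.

\textbf{Case 2:} $S=\{a_i,a_j\}$ with $i>j$. The weights are $b+u_i$ and $1-u_i$. This case contributes
\[
q\sum_id_i(b+2u_i-1)\geq q\sum_id_i(3r-1+2e_i).
\]

\textbf{Case 3:} $S=\{y,a_i,a_j\}$ with $i>j$. The weights are $b$, $u_i$ and $1-u_i$, so that
\[
\ell_S=\begin{cases}
0&\text{if }\tp_S(\rho)=y,\\
\eta-e_i&\text{if }\tp_S(\rho)=a_i,\\
\eta-(1-2r-e_i)&\text{if }\tp_S(\rho)=a_j.
\end{cases}
\]
The last two lines together account for $\binom p2-\binom{p-|U|}2\geq|U|(p-1)/2$ sets. For a given $i$, the second line occurs at most $i$ times, and only if $a_i\in U$. The third line occurs at most $d_i$ times. By \eqref{e:ei} and $q\geq1$, this case contributes at least
\[
\frac{\eta(p-1)}2|U|-2q|U|-q\sum_id_i(1-2r-e_i).
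\]

\textbf{Case 4:} $S=\{y,a_i\}$. The weights are $b$ and $1$. This case contributes $q(b-1)|U|\geq-q|U|$.

In the sum of the four bounds, the coefficient of $|U|$ is the stated one. The coefficient of $d_i$ is
\[
\frac{(i-1)e_i}2+q(5r-2+3e_i)=\frac{(i-1+6q)e_i}2+q(5r-2)=q(5r-1).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:lower}]
Take $\eta=1/\alpha-1/\alpha_*$. Then $1/(1+b)=\alpha$, so the first line of \eqref{e:profile} carries a proportion $\alpha$ of the total weight. Since $\alpha\alpha_*<\alpha_*^2<2/3$, we have
\begin{equation}\label{e:eta}
\eta>\tfrac32(\alpha_*-\alpha).
\end{equation}
Thus $\eta(p-1)>6q$. As $5r>1$, Lemma~\ref{l:loss} gives $\Lambda(\rho)>0$ for all $\rho\neq\pi^*$.

These are finitely many strict linear inequalities in the weights. They remain true if we replace the distribution of $\sigma$ by a sufficiently close rational distribution, and $b$ by a slightly smaller rational number. After clearing denominators, we have an ordinary profile in which $y$ is last in a proportion greater than $\alpha$ of the votes.

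We append the same ordered list $Z$ of $q-1$ new candidates to the end of every vote, and we set $J=\{y\}\cup Z$. Then (i) holds. By Theorem~\ref{t:upper}, applied with each non-empty final segment of $Z$ as the lower block, every median has the form $\rho>Z$ for some ranking $\rho$ of $I\cup\{y\}$.

In the score of $\rho>Z$, a pair $S\subset I\cup\{y\}$ and the $q-1$ triples $S\cup\{z\}$ with $z\in Z$ all contribute the same amount. The contributions of the other sets meeting $Z$ do not depend on $\rho$. Hence $F(\pi^*>Z)-F(\rho>Z)$ is a positive multiple of $\Lambda(\rho)$, computed with the new weights. The unique median is therefore $\pi^*>Z$, whose winner is $y$.
\end{proof}

\subsection{The exact thresholds}

\begin{corollary}\label{c:exact}
Let $0<\alpha\leq1$. Each of the $\alpha$-Extended Condorcet, $\alpha$-Smith, $\alpha$-Condorcet loser and $\alpha$-mutual majority criteria holds for all elections under the $3$-wise Kemeny rule if and only if $\alpha\geq(3+\sqrt3)/6$.
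\end{corollary}

\begin{proof}
The first criterion implies the other three, and it holds for $\alpha\geq\alpha_*$ by Theorem~\ref{t:upper}. For $\alpha<\alpha_*$, the election of Theorem~\ref{t:lower} with $q=1$ violates all four.
\end{proof}

\begin{corollary}\label{c:sizes}
Let $p,q\geq1$ and $n=p+q$. Let $\alpha(p,q)$ be the infimum of the numbers $\alpha\in[0,1]$ such that the $\alpha$-Smith criterion holds whenever $|I|=p$ and $|J|=q$. Then
\[
\alpha_*-\frac{6q}n\leq\alpha(p,q)\leq\alpha_*-\frac q{200\,n}.
\]
The same bounds hold for the Extended Condorcet and mutual majority criteria.
\end{corollary}

\begin{proof}
The upper bound is Theorem~\ref{t:upper}. For the lower bound, we may assume that $\alpha=\alpha_*-6q/n$ is positive. Then $n>6q$, so that $4q/(\alpha_*-\alpha)=2n/3<n-2q\leq p-1$, and Theorem~\ref{t:lower} applies.
\end{proof}

\section{The optimal $s$-majority rule for the $3$-wise Kemeny voting scheme}

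We now turn to non-dirty candidates. Recall that $s_*=(9+\sqrt3)/12$.

\begin{theorem}\label{t:majority}
Let $1/2<s\leq1$.
\begin{romanenumerate}
\item If $s\geq s_*-1/(400n)$, then the $s$-majority rule holds for all elections with $n$ candidates.
\item If $s<s_*$ and $n\geq3+4/(s_*-s)$, then some election with $n$ candidates has two candidates $x,y$ with the following properties. We have $x\geq_s y$, and $a\geq_s x$ for all $a\notin\{x,y\}$. The median is unique, and it ranks $y$ first and $x$ last.
\end{romanenumerate}
In particular, the $s$-majority rule holds for all elections if and only if $s\geq s_*$.
\end{theorem}

By (ii), the $s$-majority rule fails from the following numbers of candidates on.
\begin{center}
\begin{tabular}{|c|c|c|c|c|}
\hline
$s$ & $5/6$ & 0.85 & $7/8$ & 0.89\\ \hline
$n$ & 69 & 94 & 210 & 926\\ \hline
\end{tabular}
\end{center}
In these examples, every candidate who beats $x$ does precede $x$ in the median. Hence the size hypothesis of \cite[Theorem 29]{PH} cannot be removed even if its other hypotheses are kept. The idea of splitting the minority in two, with $x$ placed differently in each half, comes from the tightness example for the classical $3/4$-majority rule in \cite{BBN}.

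\begin{proof}
(i) Let $x$ be non-dirty, and let $A=\{a\neq x:a\geq_sx\}$ and $B=\{c\neq x:x\geq_sc\}$. For $a\in A$ and $c\in B$, at least $(2s-1)|V|$ votes have $a>x>c$. Moreover,
\[
s\geq2s-1\geq\alpha_*-\frac1{200n}.
\]
We apply Theorem~\ref{t:upper} with $\alpha=2s-1$ to the partition $(A,\{x\}\cup B)$ if $A\neq\varnothing$, and to $(A\cup\{x\},B)$ if $B\neq\varnothing$. It follows that every median ranks $A$ before $x$ and $x$ before $B$.

(ii) We use Section~\ref{s:construction} with $p=n-2$, $q=1$ and $\eta=1/\alpha-1/\alpha_*$, where $\alpha=2s-1$. By \eqref{e:eta}, we have $\eta>3(s_*-s)\geq12/(p-1)$. We insert a new candidate $x$ into \eqref{e:profile} as follows:
\[
\sigma>x>y\ \ \text{(total weight $1$)},\qquad
x>\pi^*\ \ \text{(weight $b/2$)},\qquad
\pi^*>x\ \ \text{(weight $b/2$)}.
\]
Each of the comparisons $a_i>x$ and $x>y$ is supported by a proportion
\[
\frac{1+b/2}{1+b}=\frac{1+\alpha}2=s
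\]
of the total weight.

Let $\rho$ be a ranking of all $n$ candidates. We measure its losses against the ranking $\pi^*>x$. Define $d$ and $U$ as before from the restriction of $\rho$ to $I\cup\{y\}$. Let $U'$ be the set of the $a_i$ which follow $x$ in $\rho$. Let $\delta=1$ if $x>y$ in $\rho$, and $\delta=0$ otherwise.

By Lemma~\ref{l:loss}, the total loss on the sets avoiding $x$ is at least $(5r-1)d+3|U|$. The sets containing $x$ are treated in the next table.
\begin{center}
\begin{tabular}{|c|c|c|}
\hline
Sets & Weights of the members, in order & Total loss at least\\ \hline
$\{a_i,x\}$ & $1+b/2,\quad b/2$ & $|U'|$\\ \hline
$\{y,x\}$ & $b/2,\quad1+b/2$ & $-\delta$\\ \hline
$\{y,a_i,x\}$ & $b/2,\quad1,\quad b/2$ & $-|U|$\\ \hline
$\{a_i,a_j,x\}$, $i>j$ & $b/2+u_i,\quad1-u_i,\quad b/2$ & $-(1-5r/2)\,d$\\ \hline
\end{tabular}
\end{center}
In the third row, a negative loss requires $a_i\in U$. In the last row, it requires $a_j>a_i$ in $\rho$, and it then equals $b/2+2u_i-1\geq5r/2-1$. Altogether, the loss of $\rho$ is at least
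\[
\Bigl(\frac{15r}2-2\Bigr)d+2|U|+|U'|-\delta.
\]
The coefficient of $d$ is positive because $r>4/15$. If $\delta=1$, then every $a_i$ precedes $y$ or follows $x$, so that $|U|+|U'|\geq p\geq2$. The loss is therefore positive unless $d=|U|=|U'|=\delta=0$, that is, unless $\rho$ is $\pi^*>x$.

Finally, we replace the distribution of $\sigma$ by a sufficiently close rational one, and $b$ by a slightly smaller rational number. The losses stay positive and the proportion $(1+b/2)/(1+b)$ increases. Clearing denominators gives the required election.
\end{proof}

\section{The optimal $3$-wise Condorcet criterion}

We end with the case $|I|=1$, where the threshold can be computed for every $n$. The sufficiency proof is the exchange argument of \cite[Theorem 8]{PH}, with a sharper bound on the contribution of each triple.

\begin{theorem}\label{t:condorcet}
Let $n\geq2$. The $\alpha$-Condorcet criterion holds for all elections with $n$ candidates if and only if
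\[
\alpha>\frac{2n-3}{3n-4}.
\]
Consequently, it holds for all elections if and only if $\alpha\geq2/3$.
\end{theorem}

For $n=3$ and $n=4$, this shows that the lower bounds $3/5$ and $5/8$ found in \cite{PH} are exact.

\begin{proof}
Suppose that $\alpha>(2n-3)/(3n-4)$ and that $x\geq_\alpha z$ for all $z\neq x$. A ranking in which $x$ is not first has the form $K>y>x>B$. By \eqref{e:union}, exchanging $x$ and $y$ increases its score by at least
\[
(2\alpha-1)+|B|(3\alpha-2).
\]
This affine function of $|B|$ is positive at $|B|=0$ and at $|B|=n-2$. Hence the ranking is not a median.

Conversely, let $B$ be an ordered list of $n-2$ candidates, and consider the profile
\[
y>x>B\ \ (n-1\text{ votes}),\qquad x>y>B\ \ (n-2\text{ votes}),\qquad B>x>y\ \ (n-1\text{ votes}).
\]
The candidate $x$ receives $2n-3$ of the $3n-4$ votes in every duel. On each set avoiding $x$, the ranking $x>y>B$ has the same first member as at least half of the votes. It therefore has the best score among the rankings with winner $x$. Passing to $y>x>B$ loses $n-2$ agreements on $\{x,y\}$ and gains one on each of the $n-2$ sets $\{x,y,z\}$. The two scores are equal, so some median has a winner other than $x$.

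The last assertion follows because $(2n-3)/(3n-4)$ increases strictly to $2/3$.
\end{proof}

\end{document}
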